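# $l_p$-PROGRAMMING: AN ARITHMETIC CRITERION FOR THE EXACT REPRESENTATION OF EUCLIDEAN BALLS WITH A SINGLE EXPONENT

Claude

*Autonomous unpublished manuscript*

Peterson and Ecker [1] placed convex quadratically constrained quadratic programs and $l_p$-constrained $l_p$-approximation problems in one class, now known as $l_p$-programs ([2], [3]). The quadratic programs enter through the exponent $2$. We ask whether that exponent is needed. Given finitely many auxiliary variables and constraints, with arbitrary real coefficients, can a program that uses only the exponent $p>1$ express the constraint $\|\mathbf x\|_2\le 1$ exactly? We prove that it can if, and only if, *$p$ is algebraic and every conjugate of $p$ has modulus greater than $\sqrt p$.* Thus $3-\sqrt2$ and $4+\sqrt2$ will serve, while $3+\sqrt2$ and $\pi$ will not. If the nonlinear constraints must be bounds on $l_p$ norms, the condition is that $p$ be rational.

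The closest earlier result concerns a single constraint and no projection: a Euclidean space of dimension at least two embeds isometrically in a finite-dimensional $l_p$ space exactly when $p$ is an even integer (see Lyubich and Vaserstein [4] and Reznick [5]). Representations in the opposite direction, of rational powers by second-order cones, are standard (Ben-Tal and Nemirovski [6], Blanco and Martínez-Antón [7]). Scheiderer [8] has obtained second-order cone representations of all Nash-smooth, positively curved, compact convex semialgebraic bodies. Several of our tools are borrowed. Lemma 1 is a slack factorization in the manner of Gouveia, Parrilo and Thomas [9], and we read it in a tensor product as in [8]. The differential algebra is due to Ax [10], the use of cubature formulas follows [4] and [5], and monomials are replaced by variables as in Lasserre [11].

The constraints under consideration are those of primal program A of [1], with all exponents equal to a fixed real number $p>1$.

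**SYSTEM A.** Find the vectors $\mathbf z$ that satisfy finitely many linear equations and finitely many inequalities

$$G_k(\mathbf z)=\sum_{i\in[k]}|A_i(\mathbf z)|^p+B_k(\mathbf z)\le 0 .$$

Here the $A_i$ and $B_k$ are real affine functions, and the index sets $[k]$ are finite, disjoint, and possibly empty.

The choice $p=2$ gives the feasible sets of convex quadratically constrained programs. We call the system *pure* if $B_k$ is constant whenever $[k]$ is nonempty. Its nonlinear constraints are then those of an $l_p$-constrained approximation problem.

A set is *$p$-representable* if it is an affine image of the solution set of some system A. It is *purely $p$-representable* if the system can be taken to be pure. The *conjugates* of an algebraic number are the complex roots of its minimal polynomial over $\mathbb Q$.

The first theorem answers our question and shows that the Euclidean ball is the decisive case.

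**THEOREM 1.** *For a real number $p>1$ the following conditions are equivalent.*

(I) *The Euclidean unit ball of $E_n$ is $p$-representable for every $n$.*

(II) *Some compact semialgebraic set that is not a polytope is $p$-representable.*

(III) *The number $p$ is algebraic, and each of its conjugates $\tilde p$ satisfies $|\tilde p|>\sqrt p$.*

Under condition III every consistent $l_2$-constrained $l_2$-approximation problem can therefore be rewritten with the exponent $p$ alone. The objective causes no difficulty. If $C$ exceeds the minimum of $\|M\mathbf x-\mathbf b\|_2^2$, one may instead maximize $s$ subject to $\|M\mathbf x-\mathbf b\|_2^2+s^2\le C$. Our construction uses a compactness argument and gives no bound on the size of the system.

For irrational exponents the linear terms $B_k$ are indispensable.

**THEOREM 2.** *For a real number $p>1$ the following conditions are equivalent.*

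(I) *The Euclidean unit ball of $E_n$ is purely $p$-representable for every $n$.*

(II) *Some compact semialgebraic set that is not a polytope is purely $p$-representable.*

(III) *The number $p$ is rational.*

The reverse question, and the question for an unbounded quadratic constraint, have more restrictive answers.

**THEOREM 3.** *Let $p>1$ and $n\ge2$.*

(I) *The $l_p$ unit ball of $E_n$ is $2$-representable if, and only if, $p=2^k$ for some positive integer $k$.*

(II) *The set $\{(x_1,x_2)\mid x_2\ge x_1^2\}$ is $p$-representable if, and only if, $p^k=2$ for some positive integer $k$.*

We now give the proofs. All the necessary conditions come from one identity for the Kuhn-Tucker multipliers.

Below, "definable" refers to the real field with restricted analytic functions and all real power functions. This structure is o-minimal and admits definable choice. A definable function of one variable is piecewise analytic, and near $0^+$ or $+\infty$ it is either identically zero or asymptotic to some $cs^e$ with $c\neq0$ ([12], [13]). Put

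$$\psi(r)=r^p-1-p(r-1)\ge0\qquad(r>0).$$

**LEMMA 1.** *Let $S\subset E_2$ be $p$-representable. Let $f$ be an analytic semialgebraic function with $f''>0$ on an open interval. Suppose that $S$ contains the graph of $f$ and lies on or above each of its tangents. Then on a subinterval $J$, which may be chosen to share a prescribed endpoint with the original interval,*

$$f(t)-f(s)-f'(s)(t-s)=\sum_i w_i(s)\,\psi\!\left(\frac{g_i(t)}{g_i(s)}\right)\qquad(s,t\in J).\tag{1}$$

*The sum is finite, the functions $w_i$ and $g_i$ are positive, analytic and definable, and no $g_i$ is constant.*

*Write $u_i=g_i^p$. If the system is pure, the indices fall into groups such that, in the $k$th group, $w_i=\lambda_ku_i$ for a common function $\lambda_k$, and $\sum u_i$ is constant.*

**PROOF.** If some $G_k$ vanishes on the whole solution set, strict convexity makes $B_k$ and each $A_i$ with $i\in[k]$ constant there. That inequality can then be replaced by linear equations. After these replacements, some solution satisfies all the remaining inequalities strictly.

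The function $x_2-f'(s)x_1$ is minimized at any preimage $\mathbf z(s)$ of $(s,f(s))$, and this minimization has Kuhn-Tucker multipliers $\lambda_k(s)\ge0$ ([14, Theorem 28.2]). Choose $\mathbf z(s)$ and the $\lambda_k(s)$ definably. Pass to a subinterval on which they are analytic and on which each $\lambda_k$ and each $A_i(\mathbf z(s))$ vanishes everywhere or nowhere.

If $\lambda_k>0$, then $G_k(\mathbf z(t))=0$ throughout $J$. By stationarity, the left side of (1) therefore equals

$$\sum_k\lambda_k(s)\Big\{G_k(\mathbf z(t))-G_k(\mathbf z(s))-\big\langle\nabla G_k(\mathbf z(s)),\,\mathbf z(t)-\mathbf z(s)\big\rangle\Big\}.$$

The terms $B_k$ cancel. Put $g_i(s)=|A_i(\mathbf z(s))|$ and $w_i=\lambda_kg_i^p$ for $i\in[k]$, and omit the indices for which $\lambda_k=0$ or $g_i$ is constant. This gives (1). In the pure case the last assertion follows from $G_k(\mathbf z(t))=0$. ∎

**PROOF THAT II IMPLIES III IN THEOREMS 1 AND 2.** A compact convex set is a polytope if all its plane projections are polygons (Klee [15]). Condition II thus provides a representable compact semialgebraic set in $E_2$ that is not a polygon. Its boundary contains a curved analytic arc, so Lemma 1 applies after an affine change of coordinates.

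Let $\mathcal M$ be the field of complex-valued meromorphic functions on $J$, and let $\Omega$ be its space of Kähler differentials over $\mathbb C$. The $\mathcal M$-linear functionals on $\Omega$ are the $\mathbb C$-linear derivations of $\mathcal M$. Put

$$\theta_i=\frac{du_i}{u_i}-p\,\frac{dg_i}{g_i}.$$

We need two facts from Ax [10].

(i) If $h_1,\dots,h_r\in\mathcal M^*$ are multiplicatively independent modulo constants, then the forms $dh_j/h_j$ are linearly independent over $\mathbb C$ ([10, Lemma 4]).

(ii) Any of the $\theta_i$ that are linearly independent over $\mathbb C$ are linearly independent over $\mathcal M$. Indeed, the Lie derivative $a\,db\mapsto a'\,db+a\,d(b')$ sends $\theta_i$ to $d(u_i'/u_i-pg_i'/g_i)=0$. Applied to a shortest relation over $\mathcal M$ with one coefficient equal to $1$, it shows that all the coefficients are constant.

If $p$ is rational there is nothing to prove. Otherwise let $\tilde p\ne p$ be a conjugate of $p$, or let $\tilde p=1$ if $p$ is transcendental. In either case $\tilde p\neq 0$, and every rational polynomial that vanishes at $p$ vanishes at $\tilde p$.

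Choose a basis $h_j$ for the group generated by the $g_i$ and $u_i$ modulo constants. The coordinates of the $\theta_i$ with respect to the $dh_j/h_j$ form a matrix $U-pV$, where $U$ and $V$ are integer matrices. By (i) and (ii), the $\mathcal M$-span of the $\theta_i$ has dimension $\operatorname{rank}(U-pV)$.

This span is a proper subspace of the span $\Omega_0$ of the $dg_i$ and $du_i$, because ordinary differentiation annihilates the $\theta_i$ but not the $dg_i$. Since $\operatorname{rank}(U-\tilde pV)\le\operatorname{rank}(U-pV)$, the forms $du_i/u_i-\tilde p\,dg_i/g_i$ also span a proper subspace of $\Omega_0$. Hence there is a derivation $\partial$ with

$$\partial g_i=\xi_ig_i,\qquad \partial u_i=\tilde p\,\xi_iu_i,$$

where the functions $\xi_i\in\mathcal M$ are not all zero. Let $\bar\partial h=\overline{\partial\bar h}$ be the conjugate derivation.

Identity (1) has the form $\sum_j a_j(t)b_j(s)=0$, which means that $\sum_j a_j\otimes b_j=0$ in $\mathcal M\otimes_{\mathbb C}\mathcal M$. We may therefore apply any $\mathbb C$-linear maps to the two factors and multiply the results.

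First apply $d$ to the functions of $t$ and the identity map to the functions of $s$. Because $f$ is algebraic, $df=f'\,dt$, and we obtain $\sum w_i\theta_i=0$. By (ii), this relation remains valid when a $\mathbb C$-linear map is applied to the $w_i$. Thus $\sum(\bar\partial w_i)\theta_i=0$. Evaluating at $\partial$ and dividing by $\tilde p-p$ gives

$$\sum_i\xi_i\,\bar\partial w_i=0.\tag{2}$$

Next apply $\partial$ to the functions of $t$ and $\bar\partial$ to the functions of $s$. Since $f'$ is algebraic, this gives

$$-f''|\partial t|^2=\sum_i\Big\{\partial u_i\,\bar\partial\Big(\frac{w_i}{u_i}\Big)-p\,\partial g_i\,\bar\partial\Big(\frac{w_i}{g_i}\Big)\Big\}.$$

In view of (2), it reduces to

$$f''|\partial t|^2=\big(|\tilde p|^2-p\big)\sum_iw_i|\xi_i|^2 .$$

At a general point of $J$ the sum is positive and the left side is nonnegative. Hence $|\tilde p|^2\ge p$. This excludes $\tilde p=1$, so $p$ is algebraic and all its conjugates have modulus at least $\sqrt p$.

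Suppose that $|\tilde p|^2=p$ for some conjugate. Then $p$ is a product of two conjugates. Applying an automorphism that sends $p$ to $\tilde p$ shows that $\tilde p$ is also such a product. This gives $\sqrt p=|\tilde p|\ge p$, which is false. Condition III of Theorem 1 follows.

In the pure case, applying $\partial$ to the constant $\sum_{[k]}u_i$ gives $\sum_{[k]}u_i\xi_i=0$. Substituting $w_i=\lambda_ku_i$ in (2) then leaves $\bar{\tilde p}\sum w_i|\xi_i|^2=0$, which is impossible. So $p$ must be rational. ∎

In both theorems I plainly implies II. We next construct the representation required in Theorem 1. Assume its condition III, and let $n\ge2$.

Let $c_dp^d+\dots+c_0=0$ be the minimal equation of $p$, with integer coefficients and $c_d>0$. Put

$$\omega_j=c_dp^j+c_{d-1}p^{j-1}+\dots+c_{d-j}\qquad(0\le j\le d).$$

Then $\omega_0=c_d$, $\omega_d=0$, and $p\omega_j=\omega_{j+1}-c_{d-j-1}$ for $j<d$. Let $L$ be the additive group with basis $1,\omega_1,\dots,\omega_{d-1}$, and let $L_0$ be its subgroup with basis $\omega_0,\dots,\omega_{d-1}$.

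For $\alpha\in L$, let $\|\alpha\|$ be the largest modulus of a conjugate of $\alpha$. For a vector, take the maximum over its components. If $\rho$ is the least modulus of a conjugate of $p$, then $\|p\alpha\|\ge\rho\|\alpha\|$. Condition III says that $\rho>1$ and

$$\gamma=\log p/\log\rho<2 .$$

**LEMMA 2.** (I) *We have $L=L_0+\mathbb Z=pL_0+\mathbb Z$ and $c_0\in pL_0$.*

(II) *For each $\alpha\in L$ there are elements $\alpha^{(0)}=\alpha,\alpha^{(1)},\dots,\alpha^{(d-1)}$ of $L$ and integers $n_k$, all of size $O(\|\alpha\|)$, such that*

$$\alpha^{(k)}+n_k\in L_0,\qquad \alpha^{(k+1)}=p(\alpha^{(k)}+n_k)\quad(k<d-1),\qquad \alpha^{(d-1)}\in\mathbb Z .$$

(III) *Every class of $L/\mathbb Z$ is reached from the zero class by finitely many steps $\beta+\mathbb Z\to p\beta+\mathbb Z$ with $\beta\in L_0$.*

**PROOF.** Modulo $\mathbb Z$, multiplication by $p$ carries $\omega_j$ to $\omega_{j+1}$, and $p\omega_{d-1}=-c_0$. This gives I. For II, repeatedly delete the coefficient of $1$ and multiply by $p$. Each step is linear and raises the least index of an $\omega_j$ that occurs. For III, the class of $\sum_{j=1}^hn_j\omega_j$ is reached in one step from that of $\sum_{j=1}^hn_j\omega_{j-1}$, and we use induction on $h$. ∎

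Fix a multiple $N>2n$ of $c_0$. By Carathéodory's theorem there are unit vectors $\mathbf v_1,\dots,\mathbf v_m$ and positive weights $\nu_1,\dots,\nu_m$ that integrate all polynomials of degree at most $N+1$ exactly against normalized surface measure on the unit sphere of $E_n$. For small $\epsilon>0$, define positive functions on this sphere by

$$y_j(\mathbf x)=1+\epsilon\langle\mathbf v_j,\mathbf x\rangle\qquad(j=1,\dots,m).$$

For $\alpha\in L^m$ write $y^\alpha=\prod_jy_j^{\alpha_j}$. Choose a $\mathbb Z$-basis $\mathcal B$ of $L^m$, and introduce one further function,

$$y_0=\prod_{b\in\mathcal B}\frac{y^b+2+y^{-b}}4=\sum_\alpha\pi(\alpha)y^\alpha .$$

The coefficients $\pi(\alpha)$ of the formal expansion form a finitely supported probability distribution on $L^m$.

Let $\Gamma=L^m\times L$ and $\Gamma_0=L_0^m\times L_0$. For $a=(\alpha,\beta)\in\Gamma$, put $y^a=y^\alpha y_0^\beta$. Let $e_j$ be the exponent vector of $y_j$, for $0\le j\le m$, and identify $\alpha$ with $(\alpha,0)$.

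The following identities hold on the sphere:

$$1=\sum_k\nu_ky_k,\qquad 1=\sum_k\frac{\nu_k}{1+\epsilon^2/n}\,y_k^2,\qquad y_j=\frac12+\sum_k\mu_{jk}(\epsilon)\,y_k^N,\qquad y_0=\sum_\alpha\pi(\alpha)y^\alpha .\tag{3}$$

For the third, which is asserted for $j=1,\dots,m$, rotational invariance gives $\sum\nu_ky_k^N=M_0$ and $\sum\nu_ky_k^N\mathbf v_k=M_1\mathbf x$. Here $M_0\to1$ and $M_1/\epsilon\to N/n$ as $\epsilon\to0$. We may therefore take

$$\mu_{jk}(\epsilon)=\nu_k\Big(\frac1{2M_0}+\frac{\epsilon}{M_1}\langle\mathbf v_j,\mathbf v_k\rangle\Big)\ \longrightarrow\ \mu_{jk}=\nu_k\Big(\frac12+\frac nN\langle\mathbf v_j,\mathbf v_k\rangle\Big)>0 .$$

Thus each identity in (3) has the form $y^h=\sum_g\lambda_gy^g$, with a fixed finite set of exponents and with coefficients that have positive limits as $\epsilon\to0$.

**SYSTEM B.** For given $\epsilon$ and large $R$, find $\mathbf x\in E_n$ and numbers $X_a$, where $a\in\Gamma$ and $\|a\|\le R$, that satisfy the following constraints.

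- (B1) $X_0=1$, and $X_{e_j}=1+\epsilon\langle\mathbf v_j,\mathbf x\rangle$ for $j=1,\dots,m$.
- (B2) $X_{a+h}=\sum_g\lambda_gX_{a+g}$ for each identity in (3) and each $a\in\Gamma$.
- (B3) $|X_a|^p\le X_{pa}$ for each $a\in\Gamma_0$.

A constraint is imposed only when all its subscripts have norm at most $R$.

System B is a system A. For every unit vector $\mathbf x$ it has the solution $X_a=y^a(\mathbf x)$, so its projection on $E_n$ contains the unit ball. We shall show that the projection is exactly the ball for suitable $\epsilon$ and $R$. The main step is the following Liouville theorem, whose hypotheses come from system B as $\epsilon\to0$ and $R\to\infty$.

**LEMMA 3.** *Let $\ell:\Gamma\to(-\infty,+\infty]$ satisfy*

$$\ell(0)=\ell(e_1)=\dots=\ell(e_m)=0,\qquad \ell(pa)\ge p\,\ell(a)\quad(a\in\Gamma_0),\tag{4}$$

$$\ell(a)\ge-C(1+\|a\|)^\gamma\quad(a\in\Gamma),\tag{5}$$

*and, for all $a\in\Gamma$ and $1\le j\le m$,*

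$$\ell(a)=\sum_k\nu_k\,\ell(a+e_k)=\sum_k\nu_k\,\ell(a+2e_k),\tag{6}$$

$$\ell(a+e_j)=\tfrac12\ell(a)+\sum_k\mu_{jk}\,\ell(a+Ne_k),\tag{7}$$

$$\ell(a+e_0)=\sum_\alpha\pi(\alpha)\,\ell(a+\alpha).\tag{8}$$

*Then $\ell$ is identically zero.*

**PROOF.** *Step 1. If $\ell(a)$ is finite, then $\ell$ is finite and affine on $a+\mathbb Z^m$.*

By (6), finiteness passes from $a$ to $a+e_j$. By (7), it passes from $a$ to $a-e_j$. Put $F(\mathbf k)=\ell(a+\mathbf k)$. Iterating the first equation in (6) expresses $F(0)$ as an average in which $F(\mathbf k)$, for $\mathbf k\in\mathbb N^m$, has weight at least $(\min\nu_j)^{k_1+\dots+k_m}$. Together with (5), this shows that $F$ grows at most exponentially on $\mathbb N^m$. Hence

$$H(\mathbf t)=e^{-(t_1+\dots+t_m)}\sum_{\mathbf k\in\mathbb N^m}F(\mathbf k)\,\frac{\mathbf t^{\mathbf k}}{\mathbf k!}$$

is entire. Partial differentiation of $H$ corresponds to forward differencing of $F$, so (6) gives

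$$\sum_j\nu_j\frac{\partial H}{\partial t_j}=0,\qquad\sum_j\nu_j\frac{\partial^2H}{\partial t_j^2}=0 .$$

For $\mathbf t\ge0$, the value $H(\mathbf t)$ is the expectation of $F$ at a vector of independent Poisson variables. Thus (5) gives $H(\mathbf t)\ge-C'(1+|\mathbf t|)^\gamma$ there. The first equation makes $H$ invariant along the positive vector $(\nu_j)$, so a bound of this form holds on all of $E_m$.

By the second equation, $H$ is harmonic after the coordinates are rescaled. The mean value property and the lower bound show that the average of $|H|$ over a ball of radius $T$ about the origin is $O(T^\gamma)$. Since $\gamma<2$, the interior derivative estimates make the second derivatives of $H$ vanish at the origin. Thus all second differences of $\ell$ along $\mathbb Z^m$ vanish at $a$. The same argument applies at every point of $a+\mathbb Z^m$.

*Step 2. We have $|\ell(\alpha,0)|\le C'(1+\|\alpha\|)^\gamma$ for $\alpha\in L^m$.*

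By Step 1 and (4), $\ell$ vanishes on $\mathbb Z^m$. Apply Lemma 2(II) to each component of $\alpha$, and follow the resulting chain backward from $\mathbb Z^m$. By (4) and Step 1,

$$\ell(\alpha^{(k)}+\mathbf n_k)\le p^{-1}\ell(\alpha^{(k+1)}),\qquad \ell(\alpha^{(k)})=2\ell(\alpha^{(k)}+\mathbf n_k)-\ell(\alpha^{(k)}+2\mathbf n_k).$$

These relations and (5) give the bound.

*Step 3. Fix $\beta\in L$. If $\ell(\cdot,\beta)$ is bounded above by a polynomial, then it is a polynomial on $L^m$. If it is a finite constant, then $\ell$ has that value on all of $L^m\times(\beta+\mathbb Z)$.*

Consider $\ell(\alpha,\beta+k)$ as a function on the lattice $L^m\times\mathbb Z$. For $k\ge0$, iterating (8) shows that it has polynomial growth in $(\alpha,k)$. For $k<0$, iterating (8) expresses $\ell(\alpha,\beta)$ as an average of values $\ell(\alpha+\alpha',\beta+k)$ with $\|\alpha'\|=O(|k|)$. The weight of $\alpha'=0$ is

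$$\left[\binom{2|k|}{|k|}4^{-|k|}\right]^{dm}\ge(2|k|+1)^{-dm}.$$

With (5), this again gives polynomial growth.

The function is therefore the sequence of Fourier coefficients of a distribution on the dual torus. Let $\phi_b$, for $b\in\mathcal B$, and $\tau$ be the angles dual to $\mathcal B$ and $e_0$. By (8), the distribution is annihilated by

$$e^{i\tau}-\prod_{b\in\mathcal B}\cos^2(\phi_b/2).$$

This function vanishes only at the origin of the torus. The distribution is consequently supported at the origin, and $\ell(\alpha,\beta+k)$ is a polynomial in $(\alpha,k)$. If $\ell(\cdot,\beta)$ is constant, (8) gives the same constant for all $k\ge0$, and hence for all $k$.

*Step 4. The function $\ell$ vanishes on $L^m\times\mathbb Z$.*

By Steps 2 and 3, $\ell(\cdot,0)$ is a polynomial of degree at most one. Since $\ell(0)=0$, it is additive. Applying (4) to $\pm\alpha$ gives $\ell(p\alpha)=p\ell(\alpha)$ for $\alpha\in L_0^m$. As $\ell$ vanishes on $\mathbb Z^m$, Lemma 2(II) shows that $\ell(\cdot,0)=0$. Now apply Step 3.

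*Step 5. The remaining classes.*

Let $\beta\in L_0$, and suppose that $\ell\le0$ on $L^m\times(p\beta+\mathbb Z)$. By (4), $\ell(\alpha,\beta)\le0$ for $\alpha\in L_0^m$. Each coset of $\mathbb Z^m$ in $L^m$ meets $L_0^m$ in a coset of $c_d\mathbb Z^m$. By Step 1, $\ell(\cdot,\beta)$ is affine on each coset of $\mathbb Z^m$, so it is nonpositive everywhere.

By Step 3 and (5), it is a nonpositive polynomial of degree at most one, and hence a constant. By Step 3 again, $\ell$ equals a constant $\kappa(\beta)\le0$ on $L^m\times(\beta+\mathbb Z)$.

Step 4 and Lemma 2(II) now give this conclusion for every class of $L/\mathbb Z$. On the other hand, $\kappa(0)=0$, and $\kappa(p\beta)\ge p\kappa(\beta)$ for $\beta\in L_0$. Lemma 2(III) therefore gives $\kappa\ge0$. Thus $\ell=0$. ∎

**PROOF THAT III IMPLIES I IN THEOREM 1.** Given a solution of system B with $\|\mathbf x\|_2=1$, put

$$\ell(a)=\frac{X_a}{y^a(\mathbf x)}-1\qquad(\|a\|\le R).$$

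Constraints B1 and B3, with the inequality $|1+t|^p\ge1+pt$, give (4) within this range. Constraint B2 gives

$$\ell(a+h)=\sum_g\hat\lambda_g\,\ell(a+g),\qquad\hat\lambda_g=\lambda_g\,y^{g-h}(\mathbf x).\tag{9}$$

The $\hat\lambda_g$ are positive and sum to $1$. As $\epsilon\to0$ they converge, uniformly in $\mathbf x$, to the coefficients in (6), (7) and (8).

We claim that there is a constant $C_0$, independent of $\epsilon$, $R$ and $\mathbf x$, with the following property. If $\|a\|+C_0\le R$, then $\ell(a)$ is a convex combination of values $\ell(a')$ with $a'\in p\Gamma_0$ and $\|a'-a\|\le C_0$.

To see this, write $a=(\alpha,\beta)$. By Lemma 2(I) there is an integer $0\le n_0<N$ with $\beta-n_0\in pL_0$. Apply (9) for the last identity in (3) exactly $n_0$ times. At each resulting point $(\alpha',\beta-n_0)$, choose integers $0\le n_j<N$ with $\alpha'_j-n_j\in pL_0$. Then apply (9) for the third identity $n_j$ times, for each $j$. Each such application subtracts $e_j$ and adds an element of $N\mathbb Z^m\subset pL_0^m$. The number of applications is bounded, which proves the claim.

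Put $a^*=c_de_1\in\Gamma_0$. Fix $r_0$ greater than $C_0/(\rho-1)$, $\|a^*\|$ and $\|pa^*\|$, and define $r_{k+1}=\rho r_k-C_0$. The $r_k$ grow like $\rho^k$. The claim, (4), and the inequality $\|pa\|\ge\rho\|a\|$ give

$$\min_{\|a\|\le r_{k+1}}\ell(a)\ \ge\ p\min_{\|a\|\le r_k}\ell(a)\qquad\text{whenever }\rho r_k\le R.\tag{10}$$

We next show that $\epsilon$ and $R$ can be chosen so that every solution with $\|\mathbf x\|_2=1$ has $\ell(a)=0$ for $\|a\|\le r_0$. Otherwise there is a sequence of counterexamples with $\epsilon\to0$ and $R\to\infty$. Multiply each $\ell$ by a positive constant so that $\max_{\|a\|\le r_0}|\ell(a)|=1$. This preserves (4), (9) and (10).

A subsequence converges pointwise in $[-\infty,+\infty]$. The limit is not zero, since only finitely many $a$ satisfy $\|a\|\le r_0$. By (10), it is at least $-p^k=-\rho^{k\gamma}$ on $\|a\|\le r_k$, so it satisfies (5). Since it never takes the value $-\infty$ and the limiting coefficients are positive, it also satisfies (4), (6), (7) and (8). This contradicts Lemma 3.

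Fix such $\epsilon$ and $R$, and suppose that system B has a solution with $\|\mathbf x\|_2>1$. The average of the solutions $y^a(\mathbf v_1)$ and $y^a(-\mathbf v_1)$ has $\mathbf x=0$ and satisfies $|X_{a^*}|^p<X_{pa^*}$. A convex combination of this average and the supposed solution has $\|\mathbf x\|_2=1$ and still satisfies the strict inequality. But $\ell(a^*)=\ell(pa^*)=0$ forces equality. This contradiction shows that the projection of system B is the unit ball. ∎

For rational exponents a pure system can be constructed directly.

**PROOF THAT III IMPLIES I IN THEOREM 2.** Let $p=a/b$ with integers $a>b\ge1$, and let $n\ge2$. Let $\sigma$ be normalized surface measure on the unit sphere of $E_n$. Let $P_l$ be the zonal (Gegenbauer) polynomials, normalized by $P_l(1)=1$, and write $[\varphi]_l$ for the coefficient of $P_l$ in a polynomial $\varphi$.

We use the recurrence $tP_l=\beta_lP_{l+1}+\beta_l^*P_{l-1}$, in which $\beta_l>0$, and the Funk-Hecke formula

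$$\int\chi(\langle\mathbf v,\mathbf x\rangle)\,\varphi(\langle\mathbf v,\mathbf x_0\rangle)\,d\sigma(\mathbf v)=\sum_lh_l[\chi]_l[\varphi]_l\,P_l(\langle\mathbf x,\mathbf x_0\rangle),\qquad h_l>0,$$

for unit vectors $\mathbf x$ and $\mathbf x_0$. For integers $0\le l\le c$, the coefficient $K_{c,l}(\epsilon)=[(1+\epsilon t)^c]_l$ equals a positive constant times $\epsilon^l(1+O(\epsilon^2))$.

For $r=1,2$, put $y_{r,\mathbf v}(\mathbf x)=1+r\epsilon\langle\mathbf v,\mathbf x\rangle$. With parameters $\tau_1,\dots,\tau_{b-1}$ still to be chosen, let

$$\varphi_1=1+\sum_{l=1}^{b-1}\tau_lP_l,\qquad\varphi_2=1-\sum_{l=1}^{b-1}\tau_l\frac{K_{a,l}(\epsilon)}{K_{a,l}(2\epsilon)}P_l .$$

Then $\sum_r\int\varphi_r(\langle\mathbf v,\mathbf x_0\rangle)\,y_{r,\mathbf v}(\mathbf x)^a\,d\sigma$ is constant on the sphere. Consider also

$$g(\mathbf x)=\sum_r\int\varphi_r(\langle\mathbf v,\mathbf x_0\rangle)\,y_{r,\mathbf v}(\mathbf x_0)^{a-b}\,y_{r,\mathbf v}(\mathbf x)^b\,d\sigma .$$

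It has the form $g_0+g_1\langle\mathbf x,\mathbf x_0\rangle$ on the sphere provided that

$$\sum_r\frac{K_{b,l}(r\epsilon)}{K_{b,l}(\epsilon)}\,\big[\varphi_r(t)(1+r\epsilon t)^{a-b}\big]_l=0\qquad(2\le l\le b).$$

We have $[\varphi_2]_j=-2^{-j}[\varphi_1]_j(1+O(\epsilon^2))$ for $j\ge1$. On expanding, the terms of order zero cancel, as do the first-order terms in $[\varphi_1]_{l+1}$. The $l$th equation becomes

$$-3(a-b)\beta_{l-1}\,\epsilon\,\tau_{l-1}+O(\epsilon^2)=0,$$

where the remainder is an affine function of the $\tau_j$ with coefficients $O(\epsilon^2)$. For small $\epsilon$ this square linear system has a solution with all $\tau_j=O(\epsilon)$. Fix $\epsilon$ so small that the $y_{r,\mathbf v}$ are positive on the sphere and $\varphi_1,\varphi_2$ are positive on $[-1,1]$.

Replace $\sigma$ by a cubature formula with positive weights that is exact to degree $a+b$, and normalize. We obtain finitely many positive affine functions $y_j$, independent of $\mathbf x_0$, that separate the points of the sphere and have the following property. For each unit vector $\mathbf x_0$, the polytope

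$$\mathcal N=\Big\{\lambda\ge0\ \Big|\ \sum_j\lambda_jy_j^a=1\text{ on the sphere}\Big\}$$

contains a strictly positive $\lambda$ for which $g=\sum_j\lambda_jy_j(\mathbf x_0)^{a-b}y_j^b$ has the form $g_0+g_1\langle\mathbf x,\mathbf x_0\rangle$ on the sphere.

Take as unknown a linear functional $X$ on the finite-dimensional space of polynomial functions of degree at most $b$ on the sphere. Impose the pure system

$$X(1)=1,\qquad\sum_j\lambda_j\,|X(y_j^b)|^p\le1\quad\text{for each vertex }\lambda\text{ of }\mathcal N .$$

The inequality then holds for every $\lambda\in\mathcal N$. Map $X$ to $\bar{\mathbf x}=(X(x_1),\dots,X(x_n))$. Evaluation at a point of the sphere is a solution, so the image contains the unit ball.

Conversely, for any solution $X$ and any $\mathbf x_0$, Hölder's inequality gives $X(g)\le1=g(\mathbf x_0)$. For evaluation at $-\mathbf x_0$ this inequality is strict, because equality would force $y_j(-\mathbf x_0)=y_j(\mathbf x_0)$ for all $j$. Hence $g_1>0$, and $X(g)\le g(\mathbf x_0)$ reads $\langle\bar{\mathbf x},\mathbf x_0\rangle\le1$. Since $\mathbf x_0$ is arbitrary, the image is the unit ball. ∎

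**PROOF OF THEOREM 3.** Sufficiency in both parts follows by chaining constraints of the form $|x|^e\le z_1$, $|z_1|^e\le z_2,\dots$, where $e$ is the permitted exponent.

For necessity, suppose that Lemma 1 applies to a function with $f(s)\sim cs^q$ at an endpoint of $J$, where $q>1$. We consider two cases: the endpoint is $0$ and $p=2$, or the endpoint is $+\infty$ and $p$ is arbitrary. We show that $q$ is a positive integer power of $p$.

Put $t=rs$ in (1), divide by $f(s)$, and let $s$ tend to the endpoint. The left side tends to $r^q-1-q(r-1)$. Each term on the right is nonnegative, hence bounded, and so converges by definability. There are two possibilities for its limit.

- If $g_i(s)\sim c's^e$ with $e\ne0$, the limit is a nonnegative multiple of $\psi(r^e)$.
- Otherwise $g_i$ has a positive limit, from which it differs by a term asymptotic to $c's^e$ with $s^e\to0$. The limit is then a nonnegative multiple of $(r^e-1)^2$.

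In the second possibility, $(r^e-1)^2=\psi(r^e)$ if $p=2$, while $e<0$ if the endpoint is $+\infty$. In both cases, comparison of the positive powers of $r$ gives

$$r^q-qr=\sum_{e\in\mathcal E}C_e\,(r^{pe}-pr^e),$$

where $\mathcal E$ is a finite set of positive numbers and each $C_e>0$. The coefficient of $r$ shows that $1\in\mathcal E$. Let $k\geq1$ be least with $p^k\notin\mathcal E$. Then $r^{p^k}$ has a positive coefficient on the right, so $q=p^k$.

Conclusion II follows by taking $f(t)=t^2$ at $+\infty$. For conclusion I, suppose that an $l_q$ ball is $2$-representable. Its projection on two coordinates is then $2$-representable, and in particular semialgebraic. After a translation, its lower boundary is the graph of $f(t)=1-(1-t^q)^{1/q}$, and $f(t)\sim t^q/q$ as $t\to0^+$. Hence $q=2^k$. ∎

#### REFERENCES

1. E. L. Peterson and J. G. Ecker, *Geometric programming: a unified duality theory for quadratically constrained quadratic programs and $l_p$-constrained $l_p$-approximation problems*, Bull. Amer. Math. Soc. 74 (1968), 316–321.
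2. T. Terlaky, *On $l_p$ programming*, European J. Oper. Res. 22 (1985), 70–100.
3. F. Glineur and T. Terlaky, *Conic formulation for $l_p$-norm optimization*, J. Optim. Theory Appl. 122 (2004), 285–307.
4. Yu. I. Lyubich and L. N. Vaserstein, *Isometric embeddings between classical Banach spaces, cubature formulas, and spherical designs*, Geom. Dedicata 47 (1993), 327–362.
5. B. Reznick, *Sums of even powers of real linear forms*, Mem. Amer. Math. Soc. 96 (1992), no. 463.
6. A. Ben-Tal and A. Nemirovski, *Lectures on modern convex optimization*, SIAM, Philadelphia, 2001.
7. V. Blanco and M. Martínez-Antón, *On minimal extended representations of generalized power cones*, arXiv:2311.10470.
8. C. Scheiderer, *Smooth hyperbolicity cones are second-order cone representable*, arXiv:2509.17121.
9. J. Gouveia, P. A. Parrilo and R. R. Thomas, *Lifts of convex sets and cone factorizations*, Math. Oper. Res. 38 (2013), 248–264.
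10. J. Ax, *On Schanuel's conjectures*, Ann. of Math. 93 (1971), 252–268.
11. J. B. Lasserre, *Global optimization with polynomials and the problem of moments*, SIAM J. Optim. 11 (2001), 796–817.
12. C. Miller, *Expansions of the real field with power functions*, Ann. Pure Appl. Logic 68 (1994), 79–94.
13. L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J. 84 (1996), 497–540.
14. R. T. Rockafellar, *Convex analysis*, Princeton Univ. Press, Princeton, 1970.
15. V. Klee, *Some characterizations of convex polyhedra*, Acta Math. 102 (1959), 79–107.
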